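\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,amsthm,booktabs,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\DB}{\mathcal{DB}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pt}{\mathsf{pt}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\TV}{TV}

\title{How Many Private Medians Can One Committed Seed Answer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the verifiable median scheme of Kwon and Fan, all the noise comes from one field element, which is fixed when the data are committed and is spent on a single answer. We ask how long such a seed must be to answer $k$ adaptively chosen median queries over $n$ values, with rank error $\alpha$ and statistical $(\eps,\delta)$-differential privacy, $\eps\le1$. The cost per query turns out to be a staircase with heights $\log 2,\log 3,\log 4,\dots$ Put $A=\eps\alpha/\sqrt k$ and $\Lambda_L=(\log^{(L-2)}n)^{1/(L-1)}$ for fixed $L\ge2$. If $A$ exceeds $\Lambda_L$ by a factor polylogarithmic in $k/\delta$, then $k\log L+\log(4/\delta)$ bits suffice. If $A=o(\Lambda_L)$, then $(1-o(1))k\log(L+1)$ bits are necessary as $k\to\infty$. This lower bound assumes small $\delta$ and large enough databases and records, and it applies to schemes that see each query only through its histogram, as theirs does. For unrestricted schemes we obtain the same rate when $\eps\to0$, $\eps\alpha=o(\Lambda_L)$ and the record space is extremely large.
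\end{abstract}

\maketitle

\section{Introduction}

A verifiable implementation of Differential Privacy (DP) cannot let the analyst choose the noise. Kwon and Fan~\cite{KF} solve this for the median without interaction. Each data provider commits to a record and a random field element. The sum of these elements is the seed of an inverse CDF sampler for the exponential mechanism~\cite{MT}, and a zk-SNARK certifies the result.

In this design randomness is a finite resource. The commitments cannot be changed, so every later answer about the committed records is a function of the same seed. The scheme of~\cite{KF} uses the whole seed for one median. How far can that be improved?

For queries announced together, very little randomness may be needed: $k$ counting queries can be answered with $\log k+\log(1/\delta)+O(1)$ bits~\cite{CSV}. We study queries chosen one after another, and determine the leading constant of the seed length over wide ranges of the error. Write $A=\eps\alpha/\sqrt k$ for the normalized rank error, and
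\[
\Lambda_L(n)=\bigl(\log^{(L-2)}n\bigr)^{1/(L-1)}\qquad(L\ge2).
\]
Throughout, $L$ is fixed, $\eps\le1$, and privacy is statistical.

\textbf{Our Contributions.}
\begin{enumerate}
\item \textbf{A Seed-Efficient Scheme:} If $A\ge C_L\Lambda_L(n)\ln^{3/2}(2k/\delta)$, any seed space of size at least $4L^k/\delta$ suffices, and every answer is accurate with certainty (Theorem~\ref{thm:upper}). With $L=3$ and $\delta=2^{-40}$, one element of a 254-bit field answers 133 adaptive queries.

\item \textbf{A Matching Lower Bound:} Call a scheme \emph{anonymous} if it sees each query only through the histogram of its values. For $n\ge 2L$, $\delta\le c_L\eps$, and large enough databases and records, such a scheme needs
\[
\Bigl(k-C_L\bigl(1+kA^2/\Lambda_L(n)^2\bigr)\Bigr)\log(L+1)
\]
bits (Theorem~\ref{thm:anon}). So the cost per query jumps from $\log L$ to $\log(L+1)$ as $A$ falls past $\Lambda_L(n)$; see Table~\ref{tab:stairs}.

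\item \textbf{Unrestricted Schemes:} Without anonymity, about $\log(L+1)-O_L(\eps)$ bits per query are needed if $\eps(\alpha+1)\le c_L\Lambda_L(n)$, $\delta$ is inverse-polynomially small, and the record space is large enough for a Ramsey argument (Theorem~\ref{thm:general}).

\item \textbf{The Underlying Geometry:} Consider maps that send each distribution on $n$ ordered points to a distribution on at most $L$ points between its extremes. For $n\ge2L$, their least Lipschitz constant in Kolmogorov distance is $\Theta_L(\Lambda_L(n))$ (Theorem~\ref{thm:select} and Lemma~\ref{lem:heavy}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Threshold for $A$ & Bits per query above & Bits per query below\\
\midrule
$n$ & $1$ & $\log 3$\\
$(\log n)^{1/2}$ & $\log 3$ & $2$\\
$(\log\log n)^{1/3}$ & $2$ & $\log 5$\\
$\Lambda_L(n)$ & $\log L$ & $\log(L+1)$\\
\bottomrule
\end{tabular}
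\caption{Optimal rates of anonymous schemes between consecutive thresholds, under the conditions of Corollary~\ref{cor:stairs}. Each threshold is located up to a factor $\ln^{3/2}(2k/\delta)$.}
\label{tab:stairs}
\end{table}

\subsection{Related Works}

\textbf{Verifiable DP} is studied in~\cite{NFPH,BC,BGKW}. From~\cite{KF} we take the committed seed, the integer lookup table and the inverse CDF sampler. We do not rely on any theorem of that paper.

\textbf{The Randomness Complexity of DP} was introduced by Canonne, Su and Vadhan~\cite{CSV} for batches of counting queries. Efficient mechanisms appear in~\cite{Gh,KP}. Our upper bound uses a principle from~\cite{CSV}: a mechanism with few possible outputs on each database needs few seeds.

\textbf{Randomness under Adaptivity.} Hoza and Klivans~\cite{HK} answer $k$ adaptive calls to a $d$-dimensional estimator with $O(k\log(d+1))$ extra bits, by keeping the tree of possible answers narrow. Their setting has no privacy constraint. Cohen et al.~\cite{CKMSST} show that, in adaptive data analysis, a mechanism with $m$ samples and $b$ private bits can be defeated in $O(m\log m+b)$ rounds. That bound concerns generalization and does not identify a leading constant. Ours concern privacy and also apply when $k$ is much smaller than $m$.

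\textbf{Medians and Stability.} Recursions that replace a domain of size $n$ by one of size about $\log n$ come from Beimel, Nissim and Stemmer~\cite{BNS} and Bun et al.~\cite{BNSV}, who also use them for lower bounds. Lemmas~\ref{lem:level} and~\ref{lem:down} are versions that keep exact track of the number of possible outputs. Topological lower bounds on that number appear in list-replicable learning~\cite{CMY,DPVV}. The role of the probability $1/(L+1)$ follows Chase, Moran and Yehudayoff~\cite{CMY}, who also show that lists of size two suffice for thresholds on a finite domain when the sample size is unrestricted.

\subsection{Technique Overview}

Our scheme narrows each query to $L$ candidates and runs an exponential mechanism on them. A database then has at most $L^k$ transcripts, and arithmetic decoding of the seed selects one. The candidates come from $L-2$ logarithmic reductions of the domain. Each reduction needs a left-or-right decision, which costs one extra candidate. We show that the same extra candidate can also resolve one digit of the final position. This is the source of the exponent $1/(L-1)$.

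For the lower bound, a counting argument on chains modulo two shows that in every round the adversary can do one of three things: force an error, learn something about a record, or make every answer have probability at most $1/(L+1)$. Accuracy and privacy limit how often the first two occur. Each occurrence of the third costs $\log(L+1)$ bits of seed.

\section{Preliminaries}

\subsection{Notations}

Let $[n]=\{0,\dots,n-1\}$. Logarithms written $\log$ are binary, and $\log^{(j)}$ is the $j$-fold iterate of $x\mapsto\max(1,\log x)$. We set $\Lambda_1(n)=\infty$. The positive constants $c_L,C_L$ depend only on $L$ and may differ between statements. Intervals of values consist of integers. We write $\clip(x)=\min(1,\max(0,x))$, $\pt(a)$ for the point mass at $a$, and $\TV$ for total variation distance. The \emph{hull} of a tuple or distribution is the smallest interval containing its entries or support. The letter $U$ denotes a uniform variable on the unit interval.

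\subsection{Background on Privacy}

Databases are adjacent if they differ in one row. A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(\DB)\in S]\le e^\eps\Pr[\mathcal M(\DB')\in S]+\delta$ for all adjacent $\DB,\DB'$ and all $S$. We assume $0<\eps\le1$ and $0<\delta\le1/2$, and use two standard facts~\cite{DRV,DR}.

\emph{Group privacy.} For databases differing in at most $h$ rows, the inequality holds with $(h\eps,he^{h\eps}\delta)$.

\emph{Composition.} For every $\delta'>0$, a sequence of $k$ adaptively chosen $(\eps_0,\delta_0)$-DP mechanisms is $(\eps',k\delta_0+\delta')$-DP, where
\[
\eps'=\eps_0\sqrt{2k\ln(1/\delta')}+k\eps_0(e^{\eps_0}-1).
\]

\begin{definition}[$\alpha$-Median]
For an integer $\alpha\ge0$, a point $y\in[n]$ is an $\alpha$-median of $m$ values if at most $m/2+\alpha$ of them are below $y$ and at most $m/2+\alpha$ are above $y$.
\end{definition}

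\subsection{Inverse CDF Sampling}

A distribution $\mu$ on an interval has CDF $F_\mu$ and quantile function $q_\mu(t)=\min\{y:F_\mu(y)\ge t\}$ for $0<t\le1$. We use the Kolmogorov distance $\|\mu-\mu'\|=\max_y|F_\mu(y)-F_{\mu'}(y)|$. The following facts are immediate.
\begin{itemize}
\item If $\|\mu-\mu'\|\le h$, then $q_\mu(t)\le q_{\mu'}(t+h)$.
\item The \emph{window} $\mu[a,a+w]$, defined as the law of $q_\mu(a+wU)$, has CDF $\clip((F_\mu-a)/w)$. It is $(1/w)$-Lipschitz in $\mu$ and in $a$.
\item Applying a nondecreasing function does not increase distances. The mass of a point is $2$-Lipschitz. The mean of a distribution on $[B+1]$ is $B$-Lipschitz.
\end{itemize}
We also use that a map on a convex set is $\lambda$-Lipschitz if it is $\lambda$-Lipschitz near every point.

\section{Security Model}

\textbf{Data Providers} commit once to a database $\DB\in\X^m$, where $\X$ is a finite record space, and to a secret seed $\rho$ that is uniform on $[p]$. The \emph{seed length} is $\log p$. In~\cite{KF}, $p$ is the order of the field and $\rho$ is the sum of the providers' field elements.

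\textbf{The Verifier} asks $k$ queries $f_1,\dots,f_k:\X\to[n]$, each of which may depend on the earlier answers. Query $f_t$ asks for a median of the values of $f_t$ on the $m$ records. It suffices to consider deterministic strategies.

\textbf{The Data Analyst} runs a \emph{scheme}, whose $t$-th answer is a prescribed function of $(\DB,\rho,f_1,\dots,f_t)$ with values in $[n]$.

\begin{definition}[Privacy, Accuracy and Anonymity]
A scheme is $(\eps,\delta)$-DP if the sequence of answers is $(\eps,\delta)$-DP for every strategy. It is \emph{$\alpha$-accurate} if, for every database and strategy, all $k$ answers are $\alpha$-medians with probability at least $2/3$. It is \emph{anonymous} if its $t$-th answer is a function only of $\rho$ and of the $t$ histograms of the values of $f_1,\dots,f_t$.
\end{definition}

An anonymous scheme may keep any state between rounds. The median computed in~\cite{KF} depends only on the seed and the histogram, so it is anonymous.

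We treat commitments and proofs as ideal and study what the answers reveal. Publishing more cannot evade a lower bound. Statistical privacy is essential here: if computational privacy of the answers is enough, a pseudorandom generator stretches the seed.

\section{Seed-Efficient Exponential Mechanism}

\subsection{Pipeline}

The scheme rests on the following map, which we build in Section~\ref{sec:modules}.

\begin{theorem}\label{thm:select}
For $L,n\ge2$ there is a $\lambda$-Lipschitz map $\mathsf{Select}$ from distributions on $[n]$ to distributions on $[n]$, with $1\le\lambda\le C_L\Lambda_L(n)$, such that $\mathsf{Select}(\mu)$ is supported on at most $L$ points of $\hull(\mu)$.
\end{theorem}

We may assume $\alpha\le m/2$, since otherwise every answer is accurate. Let $\eps_0=\eps/\sqrt{8k\ln(4/\delta)}$ and $a=e^{\eps_0/2}$. Define an integer lookup table by
\[
T[0]=0,\qquad T[i+1]=\lfloor aT[i]\rfloor+1 .
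\]
Table~\ref{tab:scheme} gives the scheme. Lines 6--8 sample by the inverse CDF and keep the unused part of the seed, as in the interval algorithm of Han and Hoshi~\cite{HH}.

\begin{table}[h]
\centering
\begin{tabular}{p{0.95\linewidth}}
\toprule
$\mathsf{SeedExp}(\DB,\rho)$\\
\midrule
\begin{minipage}{\linewidth}
\begin{algorithmic}[1]
\STATE $\xi\leftarrow\rho/p$
\FOR{each query $f$}
\STATE $\nu\leftarrow$ the empirical distribution of $f$ on $\DB$
\STATE $P\leftarrow\mathsf{Select}\bigl(\nu[\frac12-\frac\alpha m,\frac12+\frac\alpha m]\bigr)$
\STATE $w(y)\leftarrow T\bigl[\lfloor\alpha P(y)/\lambda\rfloor\bigr]$ and $Z\leftarrow\sum_y w(y)$
\STATE find $y$ with $0\le\xi Z-\sum_{y'<y}w(y')<w(y)$
\STATE \textbf{output} $y$
\STATE $\xi\leftarrow\bigl(\xi Z-\sum_{y'<y}w(y')\bigr)/w(y)$
\ENDFOR
\end{algorithmic}
\end{minipage}\\
\bottomrule
\end{tabular}
\caption{The scheme $\mathsf{SeedExp}$}
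\label{tab:scheme}
\end{table}

\subsection{Implementation Details}\label{sec:modules}

We build $\mathsf{Select}$ from three modules. They pass along pending left-or-right decisions, which we call \emph{switches}.

\begin{definition}[Selector]
An $(N,j,d,\lambda)$-selector takes a distribution $\mu$ on an interval of $N$ integers and a vector $s\in[0,1]^j$. It returns a distribution $P$ and a vector $\hat s\in[0,1]^j$ such that:
\begin{itemize}
\item[(S1)] $\supp P\subseteq\hull(\mu)$.
\item[(S2)] If $s_i\in\{0,1\}$, then $\hat s_i=s_i$.
\item[(S3)] $|\supp P|-1+|\{i:0<\hat s_i<1\}|\le d$.
\item[(S4)] The map is $\lambda$-Lipschitz, where pairs are compared by the maximum of the Kolmogorov and $\ell_\infty$ distances.
\end{itemize}
\end{definition}

\textbf{$\mathsf{Mean}$ Module} takes $\mu$ on $[B+1]$ with mean $z$ and returns the distribution with CDF $y\mapsto\clip(y+1-z)$. Its support is $\{\lfloor z\rfloor,\lceil z\rceil\}$, so this is a $(B+1,0,1,B)$-selector.

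\textbf{$\mathsf{Digit}$ Module} adds a switch and a base-$B$ digit, while raising $d$ by only one.

\begin{lemma}\label{lem:digit}
Let $N,B\ge1$ and $d\ge j$. An $(N+1,j,d,\lambda)$-selector yields an $(NB+1,j+1,d+1,O(\lambda+B))$-selector.
\end{lemma}

\begin{proof}
Let the input be $\mu$ on $[NB+1]$, with quantile function $q$, and switches $(s,x)\in[0,1]^j\times[0,1]$. Let $z$ be the mean of the block index $\min(\lfloor y/N\rfloor,B-1)$ for $y$ drawn from $\mu[\frac13,\frac23]$. It is $3B$-Lipschitz. Let $c$ be an integer nearest to $z$, and put
\[
\tau=z-c,\qquad I=[cN,(c+1)N],\qquad y_0=\lceil z\rceil N .
\]
If $\tau\ne0$, the block index takes a value below $\lceil z\rceil$ and a value at least $\lceil z\rceil$. Hence
\begin{equation}\label{eq:apex}
q(1/3)\le y_0\le q(2/3).
\end{equation}
The point $y_0$ is the left end of $I$ if $\tau<0$ and the right end if $\tau>0$. If $\tau=0$, the index takes a value at most $c$ and a value at least $c$. In all cases $I$ meets $\hull(\mu)$.

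Put $w=\frac23\clip(3x-1)$. Let $\nu$ be obtained from $\mu[w,w+\frac13]$ by moving each point to the nearest point of $I$. Then $\supp\nu\subseteq I\cap\hull(\mu)$. Run the given selector on $(\nu,s)$ to get $(P^\circ,s^\circ)$.

Let $\theta=\clip(8|\tau|-1)$ and $\eta=\clip(8|\tau|-2)$. Let $\psi$ be the odd $1$-periodic function that vanishes at $0$ and $\frac12$, equals $1$ on $[\frac18,\frac38]$, and is linear in between. Return
\begin{align*}
P&=(1-\theta)P^\circ+\theta\,\pt(y_0),\\
\hat s&=(1-\eta)s^\circ+\eta s,\qquad \hat x=\clip(3x-1-\psi(z)).
\end{align*}
Property (S1) follows from~\eqref{eq:apex}, and (S2) follows from $|\psi|\le1$. For (S3) there are three cases.

(i) If $|\tau|\le\frac18$, then $(P,\hat s)=(P^\circ,s^\circ)$, and $\hat x$ adds at most one to the count.

(ii) If $|\tau|\ge\frac14$, then $P=\pt(y_0)$, and the count is at most $j+1\le d+1$.

(iii) Otherwise $\hat s=s^\circ$. It suffices to show that $P=P^\circ$ whenever $0<\hat x<1$. If $\tau<0$, then $\hat x=\clip(3x)$, so $x<\frac13$ and $w=0$. If $\tau>0$, then $\hat x=\clip(3x-2)$, so $x>\frac23$ and $w=\frac23$. In both cases~\eqref{eq:apex} gives $\nu=\pt(y_0)$. Hence $P^\circ=\pt(y_0)=P$.

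For (S4), note that $\theta$, $\eta$ and $\hat x$ are $O(B)$-Lipschitz. Near an input with $|\tau|<\frac12$, the block $I$ is constant and $\nu$ is $9$-Lipschitz. Near such an input, either $y_0$ is constant or $\theta$ vanishes. Near an input with $|\tau|=\frac12$, the output is $(\pt(y_0),s,\hat x)$ with $y_0$ constant, whichever $c$ is chosen. So the map is $O(\lambda+B)$-Lipschitz near every input.
\end{proof}

\textbf{$\mathsf{Level}$ Module} uses up a switch and exponentiates the domain size, while leaving $d$ unchanged.

\begin{lemma}\label{lem:level}
Let $d\ge j+2$ and $\lambda\ge1$. An $(N,j+1,d,\lambda)$-selector yields a $(2^N-1,j,d,O(\lambda))$-selector.
\end{lemma}

\begin{proof}
We work on $\{1,\dots,2^N-1\}$. Every nonempty interval $I$ has a unique element $\tp(I)$ of largest $2$-adic valuation. By uniqueness, $\tp(I)$ is nondecreasing in both endpoints of $I$.

Given $(\mu,s)$, write $q[t]=q_\mu(\frac12+\frac t{16})$ and $I(t)=[q[-t],q[t]]$. Let $H(t)$ be the valuation of $\tp(I(t))$; it is nondecreasing on $[0,8)$. Define
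\begin{align*}
\nu&=\text{the law of }\max\{H(1+U)+1,\;H(3+U)\},\\
x&=\Pr\bigl[\tp([q[U-6],q[U+6]])\ge q[-U]\bigr],\\
\theta&=\Pr[H(3-U)=H(4+U)].
\end{align*}
Run the given selector on $\{1,\dots,N\}$ with input $(\nu,(s,x))$, and call the result $(P^\circ,(\hat s,\hat x))$. Every level $\ell\in\supp P^\circ$ satisfies
\begin{equation}\label{eq:level}
H(1)<\ell,\qquad H(3)\le\ell\le\max\{H(2)+1,H(4)\}.
\end{equation}
So $I(1)$ lies strictly between two consecutive multiples $\lo_\ell<\hi_\ell$ of $2^\ell$.

Let $R$ be the law of the following point. Draw $U$ and put $\ell=q_{P^\circ}(U)$. Take $\hi_\ell$ if $U<\hat x$, and $\lo_\ell$ otherwise. With $y_0=\tp(I(7/2))$, return $\hat s$ and
\[
P=(1-\theta)R+\theta\,\pt(y_0).
\]
Property (S2) is inherited. We check the other three.

\textbf{(S1).} Clearly $y_0\in\hull(\mu)$. If $\theta<1$, then $H(2)<H(5)$, so $\ell\le H(5)$ by~\eqref{eq:level}. Each interval in the definition of $x$ contains $I(5)$, so its top is a multiple of $2^\ell$ in $\hull(\mu)$. If $\hat x>0$, then $x>0$ by (S2). Some such top is then at least a point of $I(1)$, and hence at least $\hi_\ell$. Thus $\hi_\ell\in\hull(\mu)$. In the same way, $\hat x<1$ implies $x<1$ and $\lo_\ell\in\hull(\mu)$.

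\textbf{(S3).} Suppose $\theta=0$. The same $U$ chooses the level and the side, so $|\supp R|\le|\supp P^\circ|+1$, and the extra point can occur only if $0<\hat x<1$. The count therefore does not increase.

Suppose $\theta>0$. Then $H(3)=H(4)=:g$, the valuation of $y_0$ is $g$, and $\ell\in\{g,g+1\}$. The points $y_0\pm2^g$ are multiples of $2^{g+1}$, so they enclose $I(7/2)$. Hence $\supp P\subseteq\{y_0-2^g,y_0,y_0+2^g\}$, and the count is at most $2+j\le d$.

\textbf{(S4).} Take two inputs at distance $h/16$ with $h\le\frac12$, and mark the second by primes. Then $q[t]\le q'[t+h]$ and $I(t)\subseteq I'(t+h)$, and the same holds with the inputs exchanged. This gives $\|\nu-\nu'\|\le h$. The event defining $x$ at $U$ implies the primed event at $U+h$. The event defining $\theta$ at $U>h$ implies the primed event at $U-h$. So $|x-x'|\le h$ and $|\theta-\theta'|\le h$, and the output of the inner selector moves by at most $\lambda h$.

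Both $I(1)$ and $I'(1)$ contain $q[0]$. Hence both $R$ and $R'$ are formed with $\lo_\ell=2^\ell\lfloor q[0]/2^\ell\rfloor$, which is nonincreasing in $\ell$, and $\hi_\ell=\lo_\ell+2^\ell$, which is nondecreasing. For each $y$, the value $F_R(y)$ has one of the forms
\[
1-\max\{\hat x,F_{P^\circ}(\ell)\},\qquad 1-\max\{0,\hat x-F_{P^\circ}(\ell)\},
\]
with the same form and the same $\ell$ for both inputs. So $\|R-R'\|\le2\lambda h$.

If $\theta>0$, then $I(3)\subseteq I'(7/2)\subseteq I(4)$ gives $y_0'=y_0$, and likewise if $\theta'>0$. Therefore $\|P-P'\|\le(2\lambda+1)h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $B=\lceil\Lambda_L(n)\rceil$. Start from $\mathsf{Mean}$ and apply Lemma~\ref{lem:digit} $L-2$ times. The result is a
\[
(B^{L-1}+1,\;L-2,\;L-1,\;2^{O(L)}B)\text{-selector}.
\]
Now apply Lemma~\ref{lem:level} $L-2$ times. Each application turns a domain of at least $N+1$ points into one of at least $2^N+1$ points. We end with a selector on at least $n$ points that has no switches and $d=L-1$. By (S1) it restricts to any subinterval.
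\end{proof}

\section{Privacy and Seed Length Analysis}

\subsection{Privacy and Utility of the Scheme}

\begin{theorem}\label{thm:upper}
Let $L,n\ge2$, and suppose that
\[
\alpha\ge C_L\Lambda_L(n)\frac{\sqrt k\,\ln^{3/2}(2k/\delta)}{\eps},\qquad p\ge\frac{4L^k}{\delta}.
\]
Then $\mathsf{SeedExp}$ is anonymous and $(\eps,\delta)$-DP for $k$ queries, and all its answers are $\alpha$-medians.
\end{theorem}

\begin{proof}
Anonymity is clear. Since $T[0]=0$, each answer lies in the hull of the window in line 4. Every point of that hull is an $\alpha$-median.

First consider one round that samples exactly from $w/Z$. Changing a row moves the window by at most $1/(2\alpha)$, and so moves each $P(y)$ by at most $\lambda/\alpha$. Each table index therefore changes by at most one. At most $L$ weights are nonzero, so the weights $w,w'$ of adjacent databases satisfy
\[
w(S)\le aw'(S)+L,\qquad Z'\le aZ+L .
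\]
It follows that
\[
\frac{w(S)}Z\le a^2\frac{w'(S)}{Z'}+\frac{(a+1)L}Z .
\]
Some index is at least $\lfloor\alpha/(\lambda L)\rfloor$, and $T[i]\ge a^{i-1}$ for $i\ge1$. For large $C_L$ this gives $Z\ge12Lk/\delta$. As $a+1\le3$, the round is $(\eps_0,\delta/(4k))$-DP. By composition with $\delta'=\delta/4$, the $k$ exact rounds are $(\eps,\delta/2)$-DP.

Now fix a database and a strategy. The initial values $\xi\in[0,1)$ that produce a given transcript form an interval, whose length is the probability of that transcript under exact sampling. There are at most $L^k$ such intervals. Taking $\xi=\rho/p$ changes each probability by at most $1/p$, so the total variation error is at most $L^k/(2p)\le\delta/8$. This adds at most $(1+e^\eps)\delta/8\le\delta/2$ to the second privacy parameter.
\end{proof}

\subsection{Lower Bound for Anonymous Schemes}

We first treat a single round. Let $\mathcal G_K$ be the set of nondecreasing $K$-tuples over $[n]$. Two tuples are \emph{adjacent} if they differ in one position. Tuples that differ in $h$ positions are joined by a path of $h$ steps in $\mathcal G_K$: first lower entries from left to right, and then raise entries from right to left.

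For a distribution $\mu$ and $u\in[0,1)$, define
\[
D(\mu,u)=\bigl(q_\mu((i-u)/K)\bigr)_{i=1}^K\in\mathcal G_K .
\]
Exactly $\lfloor KF_\mu(y)+u\rfloor$ of its entries are at most $y$. If $\mu$ has at most $L+1$ atoms, then at most $L$ positions depend on $u$, and the tuple changes at no more than $L$ values of $u$.

Let $\kappa_L>0$ be the constant of Lemma~\ref{lem:heavy}, which is proved in the Appendix.

\begin{lemma}\label{lem:three}
Let $L\ge1$, $n\ge2L$ and $0<\gamma LK<\kappa_L\Lambda_L(n)$. For every map $Q$ from $\mathcal G_K$ to distributions on $[n]$, one of the following holds.
\begin{itemize}
\item \textbf{Error:} some $Q(D)$ has mass more than $\frac1{L+1}$ outside $\hull(D)$.
\item \textbf{Jump:} some adjacent $D,D'$ have $\TV(Q(D),Q(D'))>\gamma$.
\item \textbf{Balance:} for some $\mu$ with at most $L+1$ atoms, the mixture $\bar Q(\mu)=\mathbb E\,Q(D(\mu,U))$ gives every point mass at most $\frac1{L+1}$.
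\end{itemize}
\end{lemma}

\begin{proof}
Suppose all three fail. Let $\mu,\mu'$ be supported on a common set of $L+1$ points. The expected number of positions in which $D(\mu,U)$ and $D(\mu',U)$ differ is at most $LK\|\mu-\mu'\|$. Since there is no jump, each coordinate of $\bar Q$ is $\gamma LK$-Lipschitz on such distributions.

Since there is no balance, every $\bar Q(\mu)$ has a point of mass more than $\frac1{L+1}$. Since there is no error, all such points lie in $\hull(\mu)$. This contradicts Lemma~\ref{lem:heavy}.
\end{proof}

We embed tuples in databases by \emph{padding}. Given $N\ge2\alpha+2$ values with $N\le m$, split the remaining $m-N$ rows as evenly as possible between $0$ and $n-1$. A point outside the hull of the $N$ values has at least $m/2+(N-1)/2$ values strictly on one side. It is therefore not an $\alpha$-median.

\begin{theorem}\label{thm:anon}
Let $L\ge1$, $n\ge2L$, $\delta\le c_L\eps$, $m\ge2\alpha+2+L/\eps$ and $|\X|\ge2m(Ln^k+1)^k$. Every anonymous, $\alpha$-accurate, $(\eps,\delta)$-DP scheme for $k$ queries has
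\[
\log p\ge\left(k-C_L\Bigl(1+\frac{\eps^2\alpha^2}{\Lambda_L(n)^2}\Bigr)\right)\log(L+1).
\]
\end{theorem}

Records of $O(k^2\log n+\log m)$ bits meet the condition on $\X$.

\begin{proof}
Put $g=\lfloor1/\eps\rfloor$ and $K=\max\{L,\lceil(2\alpha+2)/g\rceil\}$. Then $2\alpha+2\le gK\le m$ and $K\le L+4\eps\alpha+5$. Form $K$ groups of $g$ rows. A tuple in $\mathcal G_K$ specifies a histogram: give one entry to each group, and pad. Let
\[
\gamma=\min\Bigl\{\frac1{L+1},\frac{\kappa_L\Lambda_L(n)}{2LK}\Bigr\}.
\]

\textbf{The Adversary.} A \emph{node} is a sequence $v$ of fewer than $k$ answers. Our database is a table with one column for each node, and after seeing $v$ the Verifier asks for column $v$. The table depends on a bit $b$ and on independent uniform variables $U_0,\dots,U_{k-1}$. Column $v$ is specified by a tuple that depends only on $b$ and $U_{|v|}$.

For a sequence $v$ of at most $k$ answers, let $\pi_b(v)$ be the probability, over the seed and the $U_t$, that the answers begin with $v$. Put
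\[
W(v)=\sqrt{\pi_0(v)\pi_1(v)} .
\]
By anonymity, $\pi_b(v)$ is determined by the tuples at the proper prefixes of $v$. We can therefore choose the tuples in order of depth.

If $W(v)=0$, choose any fixed tuple. Otherwise let $Q^b(D)$ be the law of the next answer, given $b$ and the prefix $v$, when column $v$ has the histogram of $D$. Apply Lemma~\ref{lem:three} to $Q=(Q^0+Q^1)/2$, and use a case that holds.

(i) \emph{Error node.} Use the offending $D$ for both values of $b$. Call the answers outside $\hull(D)$ \emph{wrong}. By the AM--GM inequality,
\[
\sum_{y\text{ not wrong}}W(vy)\le\Bigl(1-\frac1{L+1}\Bigr)W(v)\le\Bigl(1-\frac{\gamma^2}8\Bigr)W(v).
\]

(ii) \emph{Jump node.} For some $b$ we have $\TV(Q^b(D),Q^b(D'))>\gamma$. One of these two laws is at distance more than $\gamma/2$ from $Q^{1-b}(D)$. Use its tuple for bit $b$, and use $D$ for bit $1-b$. Any two distributions $R,R'$ satisfy $\sum_y\sqrt{R(y)R'(y)}\le\sqrt{1-\TV(R,R')^2}$, so
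\[
\sum_yW(vy)\le(1-\gamma^2/8)\,W(v).
\]

(iii) \emph{Balanced node.} Use $D(\mu,U_{|v|})$ for both values of $b$. The variable $U_{|v|}$ is independent of the seed and of the earlier variables. By AM--GM,
\[
W(vy)\le\frac{W(v)}{L+1}\ \text{ for all }y,\qquad\sum_yW(vy)\le W(v).
\]

By anonymity we may distribute the entries of each tuple among the groups as we like. Put the entry that depends on $b$ in the first group, and the entries that depend on $U_{|v|}$ in the first $L$ groups. Then changing $b$ changes at most $g$ rows of the table, and any two realizations of the table differ in at most $Lg$ rows.

Each $U_t$ matters only through its position among at most $Ln^k$ thresholds. So at most $2m(Ln^k+1)^k$ distinct rows occur, and we may identify them with elements of $\X$.

\textbf{A Small Set of Large Weight.} Fix one realization of the table. It produces a set $\mathcal T$ of at most $p$ transcripts. By group privacy, every other realization leaves $\mathcal T$ with probability at most $Le^L\delta/\eps$. Let $G$ be the set of transcripts in $\mathcal T$ with no wrong answer. By accuracy,
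\[
\pi_0(G)\ge\tfrac23-Le^L\delta/\eps .
\]
By group privacy again, $\pi_0$ and $\pi_1$ satisfy the DP inequalities with parameters $(1,3\delta/\eps)$. Applying them to an event and its complement gives $\TV(\pi_0,\pi_1)\le\frac{e-1}{e+1}+3\delta/\eps$. Since $\frac23-\frac{e-1}{e+1}>0.2$, for small $c_L$ we get
\begin{equation}\label{eq:mass}
\sum_{v\in G}W(v)\ge\pi_0(G)-\TV(\pi_0,\pi_1)\ge0.1 .
\end{equation}

\textbf{Counting.} We may ignore sequences of weight zero. Let $N(v)$ be the number of error and jump nodes among the proper prefixes of $v$. By (i)--(iii) and induction on $t$,
\[
\sum_{\substack{|v|=t\\\text{no wrong answer}}}W(v)\,(1-\gamma^2/8)^{-N(v)}\le1 .
\]
Let $r=24/\gamma^2$. The transcripts in $G$ with $N(v)\ge r$ have total weight at most $e^{-3}<0.05$. Every other transcript passes at least $k-r$ balanced nodes, so it has weight at most $(L+1)^{-(k-r)}$. With~\eqref{eq:mass},
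\[
p\ge|G|\ge0.05\,(L+1)^{k-r}.
\]
Finally $r=O_L(1+\eps^2\alpha^2/\Lambda_L(n)^2)$, because $\Lambda_L(n)\ge1$.
\end{proof}

\begin{corollary}\label{cor:stairs}
Fix $L\ge2$ and let $k\to\infty$, with $n\ge2L$, $\delta=o(\eps)$, $\log(1/\delta)=o(k)$, and $m,\X$ as in Theorem~\ref{thm:anon}. Suppose that $A=\eps\alpha/\sqrt k$ satisfies
\[
A\ge C_L\Lambda_L(n)\ln^{3/2}(2k/\delta)\quad\text{and}\quad A/\Lambda_{L-1}(n)\to0 .
\]
Then the least seed length of an anonymous, $\alpha$-accurate, $(\eps,\delta)$-DP scheme is $(1+o(1))\,k\log L$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $L$ and Theorem~\ref{thm:anon} with $L-1$.
\end{proof}

For $L=2$ the second condition on $A$ is void. For $L\ge3$ we have $\Lambda_L(n)=O(\log\Lambda_{L-1}(n))$ as $n\to\infty$, so the range of $A$ is wide when $n$ is large.

\subsection{Lower Bound for Unrestricted Schemes}

A general scheme may treat rows differently and may inspect parts of the records that have not been queried. Some assumption on $\X$ is then needed. If $\X$ is small, the scheme can release its whole histogram once by~\cite{CSV} and answer every query from it.

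\begin{theorem}\label{thm:general}
Let $k\ge L\ge1$, $n\ge2L$ and $m\ge2\alpha+2$, and suppose that
\[
\eps(\alpha+1)\le c_L\Lambda_L(n),\qquad\delta\le\frac{\eps}{10k(\alpha+1)} .
\]
If $|\X|$ is sufficiently large in terms of $n,m,k,L$, then every $\alpha$-accurate, $(\eps,\delta)$-DP scheme for $k$ queries has
\[
\log p\ge(k-L)\log\frac{L+1}{1+3L(L+1)\eps}.
\]
\end{theorem}

\begin{proof}
We may assume that $p\le(L+1)^k$ and that the last logarithm is positive. Consider tables with one column for each node, and the Verifier who asks for column $v$ after seeing $v$. By Lemma~\ref{lem:online}, we may assume that the answer at $v$ depends only on the seed, on column $v$, and on the columns of smaller depth.

Put $K=2\alpha+2$ and $\gamma=3\eps$. For small $c_L$, Lemma~\ref{lem:three} applies. Each column will hold a tuple of $\mathcal G_K$ in its first $K$ rows, in order, followed by fixed padding. We choose the columns in order of depth, and unreachable nodes receive any tuple.

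At a reachable node $v$, let $Q(D)$ be the law of the next answer, given the prefix $v$, when column $v$ holds $D$. If $Q$ has a jump or an error, use the offending $D$. Otherwise it has a balanced $\mu$, and we use $D=D(\mu,0)$. This tuple is within $L$ steps of every $D(\mu,u)$, and there is no jump. So every answer at a balanced node has conditional probability at most $\frac1{L+1}+3L\eps$.

At a jump node $v$ there is an event $S_v$ with
\[
Q(D)(S_v)-e^\eps Q(D')(S_v)>3\eps-(e^\eps-1)\ge\eps .
\]
Fix a depth $t$ and a row $i$. Replace $D$ by $D'$ at all jump nodes of depth $t$ whose jump is in row $i$. The new table is adjacent to the old one and gives the same first $t$ answers. Apply DP to the event of reaching one of these nodes $v$ and then answering in $S_v$. It shows that these nodes are reached with probability at most $\delta/\eps$. Summing over $t$ and $i$, a jump node is met with probability at most $kK\delta/\eps\le1/5$.

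An inaccurate answer occurs with probability at most $1/3$. The probability of passing $L+1$ error nodes with accurate answers is at most $(1-\frac1{L+1})^{L+1}\le1/e$. These three bounds sum to less than one. So some transcript of positive probability passes at least $k-L$ balanced nodes. Its probability is at least $1/p$ and at most $(\frac1{L+1}+3L\eps)^{k-L}$.
\end{proof}

\section{Conclusion}

A committed seed can serve many adaptive medians. For anonymous schemes in the ranges of Corollary~\ref{cor:stairs}, each median costs asymptotically $\log L$ bits, where the integer $L$ is set by the error. The steps occur at $n$, $(\log n)^{1/2}$, $(\log\log n)^{1/3}$ and so on.

Two gaps remain. The positions of the steps are known only up to the factor $\ln^{3/2}(2k/\delta)$ and constants depending on $L$. For unrestricted schemes, our bound loses $O_L(\eps)$ in the rate and a factor $\sqrt k$ in the position of the steps, and it needs a record space of Hales--Jewett size. We have not optimized or implemented a circuit for $\mathsf{SeedExp}$.

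\appendix

\section{Lemmas}

\subsection{Chains with Few Simplices}

A \emph{simplex} of dimension $j$ is a subset of $[n]$ of size $j+1\ge1$. A \emph{chain} is a sum of simplices modulo two. The boundary $\partial$ of a simplex is the sum of its facets, and the boundary of a vertex is zero. A simplex written with a repeated vertex is read as zero. A \emph{chain map} is a linear, dimension-preserving map that commutes with $\partial$.

We use the following standard facts~\cite[Section 2.1]{Ha}. Every map $f$ of vertices induces a chain map $f_\#$. Barycentric subdivision is a chain map. In the full simplex on $[n]$, every cycle of positive dimension is a boundary.

\begin{definition}[$(n,d,M)$-Map]
An $(n,d,M)$-map is a chain map $\varphi$ on the simplices of $[n]$ that fixes every vertex and vanishes in dimensions above $d$. In addition, each $\varphi(\sigma)$ must consist of at most $M$ simplices, all contained in $[\min\sigma,\max\sigma]$.
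\end{definition}

Such a map fixes each edge $\{z,z+1\}$, since that edge is the only chain in $[z,z+1]$ with the required boundary.

\begin{lemma}\label{lem:base}
Let $n\ge2$. An $(n,1,M)$-map has $n\le M+1$, and an $(n,2,M)$-map has $n<2^{5M}$.
\end{lemma}

\begin{proof}
Let $F[a,b]=\sum_{a<z<b}\{a,z,z+1\}$ and $C=\varphi(F[0,n-1])$. Then
\begin{equation}\label{eq:bd}
\partial C=\varphi(\{0,n-1\})+\sum_{z\in[n-1]}\{z,z+1\}.
\end{equation}
If $d=1$, then $C=0$, and so $M\ge n-1$.

Let $d=2$. Say that a simplex \emph{straddles} $z\in[n-1]$ if it has a vertex at most $z$ and a vertex above $z$. The chain
\[
F[0,z]+F[z+1,n-1]+\{0,z,z+1\}+\{0,z+1,n-1\}
\]
has the same boundary as $F[0,n-1]$. The two differ by the boundary of a $3$-chain, so both have image $C$. The images of the first two summands do not straddle $z$. Hence at most $2M$ triangles of $C$ straddle $z$.

Place tokens on the edges as follows. Each triangle of $C$ puts a token on each of its edges. Each edge of $\varphi(\{0,n-1\})$ gets a \emph{root} token, and each edge $\{z,z+1\}$ gets a \emph{leaf} token. By~\eqref{eq:bd}, every edge carries an even number of tokens. Fix a pairing of the tokens on each edge.

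For a given $z$, form a graph on the tokens whose edges straddle $z$. Join paired tokens. A straddling triangle has exactly two straddling edges; join its tokens on those two edges. Triangle tokens have degree two, while root and leaf tokens have degree one. Only one leaf token is present, so the path starting there ends at a root token. It passes through at most $2M$ triangles.

This path can be retraced from its root without knowing $z$, given one bit per triangle that names the exit edge. Hence $n-1\le M2^{2M+1}$, which gives $n<2^{5M}$.
\end{proof}

\begin{lemma}\label{lem:down}
Let $d,n'\ge2$ and $V=(d+1)M(2n')^{d+1}$. If $n\ge(V+1)^{n'}$, then an $(n,d,M)$-map yields an $(n',d-1,dM)$-map.
\end{lemma}

\begin{proof}
We choose nested intervals $J_j=[l_j,r_j]$ for $j\in[n']$, starting from $J_0=[n]$. Given $J_0,\dots,J_j$, mark every vertex that occurs in $\varphi(\sigma)$ for some $\sigma\subseteq\{l_0,r_0,\dots,l_j,r_j\}$. At most $V$ vertices are marked, including $l_j$ and $r_j$. Let $J_{j+1}$ be a longest unmarked subinterval of $J_j$. Then $|J_{j+1}|+1\ge(|J_j|+1)/(V+1)$. So $|J_{n'-1}|\ge2$, and
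\[
l_0<\dots<l_{n'-1}<r_{n'-1}<\dots<r_0 .
\]
Call $y$ \emph{left} if $y\le l_{n'-1}$, and \emph{right} otherwise. Put $f(y)=\max\{j:l_j\le y\}$.

For $\sigma=\{j_0<\dots<j_s\}\subseteq[n']$, define the prism
\[
\Pi(\sigma)=\sum_{i=0}^s\{l_{j_0},\dots,l_{j_i},r_{j_i},\dots,r_{j_s}\}.
\]
It satisfies the usual identity $\partial\Pi+\Pi\partial=l_\#+r_\#$.

Let $E$ keep the simplices whose vertices are all left and send the others to zero. Put $S=\partial E+E\partial$, so that $\partial S=S\partial$. Explicitly, if a simplex has exactly one right vertex and at least one left vertex, then $S$ deletes the right vertex. Every other simplex is sent to zero. We claim that
\[
\varphi'=f_\#\,S\,\varphi\,\Pi
\]
is the required map.

We have $\partial\varphi'+\varphi'\partial=f_\#S\varphi(l_\#+r_\#)$. This is zero, because $\varphi(l_\#\sigma)$ has only left vertices and $\varphi(r_\#\sigma)$ has only right vertices. So $\varphi'$ is a chain map.

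If $s\ge d$, then $\varphi\Pi(\sigma)=0$. Otherwise $\varphi'(\sigma)$ has at most $(s+1)M\le dM$ simplices.

Every vertex of $\varphi\Pi(\sigma)$ lies in $J_{j_0}$. If $j_s<n'-1$, it also lies outside $J_{j_s+1}$, since it was marked. So $f$ sends its left vertices into $[j_0,j_s]$.

Finally, $\varphi(\{l_j,r_j\})$ has boundary $\{l_j\}+\{r_j\}$, so an odd number of its edges join left to right. Each contributes $\{j\}$, and thus $\varphi'(\{j\})=\{j\}$.
\end{proof}

\begin{lemma}\label{lem:tower}
For each $d\ge1$ there is an integer $b_d$ such that every $(n,d,M)$-map with $n\ge2$ has $\log^{(d-1)}n\le b_dM$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:base} gives $b_1=2$. Let $t_0(x)=x$ and $t_{j+1}(x)=2^{t_j(x)}$. We show that $n<t_{d-1}(b_dM)$ for $d\ge2$, where $b_2=5$ and $b_d=3db_{d-1}$. The case $d=2$ is Lemma~\ref{lem:base}.

For $d\ge3$, put $n'=t_{d-2}(b_{d-1}dM)\ge2^{5dM}$. By induction there is no $(n',d-1,dM)$-map. Also $V+1\le(n')^{d+2}\le2^{(n')^2}$. Lemma~\ref{lem:down} now gives
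\[
n<(V+1)^{n'}\le2^{(n')^3}\le t_{d-1}(b_dM).
\]
The last step uses $t_j(x)^3\le t_j(3x)$ for $j,x\ge1$.
\end{proof}

For a simplex $\sigma$, the \emph{face} $\sigma$ is the set of distributions supported on $\sigma$. Let $\Delta$ be the union of the faces of dimension at most $L$.

\begin{lemma}\label{lem:heavy}
For each $L\ge1$ there is $\kappa_L>0$ with the following property. Let $n\ge2L$, and let $Q$ map $\Delta$ to distributions on $[n]$, with each coordinate $\lambda$-Lipschitz on each face of $\Delta$. Call $y$ \emph{heavy} for $\mu$ if $Q(\mu)(y)>\frac1{L+1}$. Suppose that every $\mu\in\Delta$ has a heavy point and that all its heavy points lie in $\hull(\mu)$. Then $L\ge2$ and $\lambda\ge\kappa_L\Lambda_L(n)$.
\end{lemma}

\begin{proof}
The sets $O_y=\{\mu:y\text{ is heavy for }\mu\}$ form an open cover of $\Delta$. No $\mu$ lies in more than $L$ of them, and $\pt(a)$ lies in $O_a$ only. For $L=1$ this contradicts the connectedness of $\Delta$, and we put $\kappa_1=1$.

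Let $L\ge2$. Every $a$ satisfies $Q(\pt(0))(a)>\frac1{L+1}-\lambda$. Since $n\ge L+2$, we get
\begin{equation}\label{eq:lam}
\lambda>\frac1{L+1}-\frac1{L+2}.
\end{equation}

By compactness, some iterated barycentric subdivision of $\Delta$ has the closed star of each vertex inside one set $O_y$. Label the vertex by such a $y$. The labels of a small simplex are then heavy at every point of that simplex, so it has at most $L$ distinct labels.

Let $\varphi$ be subdivision followed by the labeling map. It vanishes in dimension $L$, so it extends by zero to a chain map in all dimensions. It fixes vertices, and $\varphi(\sigma)$ lies in $[\min\sigma,\max\sigma]$.

It remains to bound the size of $\varphi(\sigma)$, independently of the subdivision. A face of dimension at most $L-1$ is parametrized by at most $L-1$ values of the CDF. Cut it into at most $\lceil(2L+2)\lambda\rceil^{L-1}$ pieces of diameter at most $1/((2L+2)\lambda)$. A point that is heavy somewhere in a piece has mass more than $1/(2L+2)$ throughout the piece. So each piece has at most $2L+1$ such points. Every simplex of $\varphi(\sigma)$ is a subset of these points for some piece. Hence $\varphi$ is an $(n,L-1,M)$-map with
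\[
M=2^{2L+1}\lceil(2L+2)\lambda\rceil^{L-1}.
\]
By~\eqref{eq:lam}, $M=O_L(\lambda^{L-1})$. Lemma~\ref{lem:tower} now gives $\log^{(L-2)}n=O_L(\lambda^{L-1})$.
\end{proof}

A distribution on at most $L$ points always has a point of mass more than $\frac1{L+1}$. So Lemma~\ref{lem:heavy} also shows that Theorem~\ref{thm:select} is optimal up to a factor depending on $L$.

\subsection{Hiding the Unqueried Columns}

Let $\Sigma$ be a finite alphabet. A \emph{subspace} of dimension $w$ is a map $\iota:\Sigma^w\to\Sigma^N$ in which each coordinate is a constant or a copy of one variable. We require that each variable is copied at least once, and that all copies of $z_j$ precede all copies of $z_{j+1}$.

The Hales--Jewett theorem~\cite{HJ} states that, for a given number of colors and large $N$, every coloring of $\Sigma^N$ has a monochromatic subspace of dimension one. The same then holds for any dimension, by induction. Split the coordinates into two parts, color each word on the second part by the coloring it induces on the first, and choose a monochromatic line in the second part.

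\begin{lemma}\label{lem:separate}
For all finite $\Sigma,C$ and all $w$ there is $N$ with the following property. For every $F:\Sigma^N\times[N]\to C$ there are a subspace $\iota$ of dimension $w$ and coordinates $a_j$ copying $z_j$, such that $F(\iota(z),a_j)$ depends only on $z_j$.
\end{lemma}

\begin{proof}
We first arrange that $F(\iota(z),a_j)$ does not depend on the variables after $z_j$. We use induction on $w$, for all $C$ at once; the case $w=1$ is trivial.

Keep coordinate $0$ as the first variable $z_0$. Color each word $x$ on the other coordinates by the function $z_0\mapsto F(z_0x,0)$. Pass to a monochromatic subspace of large dimension, and represent each of its variables by one coordinate copying it. Apply the induction hypothesis there, regarding the values of $F$ as functions of $z_0$, that is, as elements of $C^\Sigma$.

Now use this one-sided statement with a large dimension $w'$. Apply its mirror image to the function $(z,j)\mapsto F(\iota(z),a_j)$ on $\Sigma^{w'}\times[w']$. This removes the dependence on earlier variables. Independence of later variables is preserved, because subspaces respect the order of coordinates.
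\end{proof}

\begin{lemma}\label{lem:online}
Let $|\X|$ be sufficiently large in terms of $n,m,k,p$, and fix a scheme. Then the $m$-row tables over $[n]$ with one column per node can be encoded as databases, with a query $f_v$ for each node $v$, so that:
\begin{itemize}
\item adjacent tables give adjacent databases, and $f_v$ reads column $v$;
\item after the queries of the proper prefixes of $v$, the answer to $f_v$ depends only on the seed, on column $v$, and on the columns of smaller depth.
\end{itemize}
\end{lemma}

\begin{proof}
Identify a subset of $\X$ with $[n]^N$ for large $N$, and use coordinate queries. A database is then a word of length $N$ over the alphabet $\Sigma=[n]^m$ of columns. Subspaces preserve adjacency, since they only copy columns and insert constant ones.

We process the depths in order, starting with all $N$ coordinates as spare variables. Suppose that each node of depth less than $t$ has a variable and a query, and that the answers at these nodes ignore the spare variables.

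For a word $z$ of spare variables and a spare variable $a$, let $F(z,a)$ be the following list. For every seed, every value of the assigned columns and every node $v$ of depth $t$, it records the answer to a fixed query reading $a$, asked after the queries of the proper prefixes of $v$. The number of possible lists is bounded in terms of $n,m,k,p$.

Apply Lemma~\ref{lem:separate} to $F$. Assign $n^t$ of the new variables, with their chosen coordinates, to the nodes of depth $t$, and keep the others as spares. The answer at each of these nodes ignores all new variables except its own. If $N$ is large enough, this can be repeated for all $k$ depths. At the end, fix the remaining spare variables arbitrarily.
\end{proof}

\end{document}
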